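# Parametric Level Correlations in the Crossover to Unitary Symmetry without the σ-Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple integral of Taniguchi, Hashimoto, Simons and Altshuler for the parametric density correlator in the orthogonal-unitary crossover is proved by elementary means, together with its symplectic counterpart. The unperturbed Hamiltonian is a large Gaussian or Lorentzian random matrix, observed at the band center, and both perturbations are Gaussian. The integration measure follows from the resolvent identity, time reversal is broken by a differential operator, and the large-$N$ limit is a law of large numbers. No supermatrix, saddle point or Berezinian is used.

---

On the scale of the mean level spacing, the spectrum of a chaotic system is expected to follow one of the three ensembles of random matrix theory [1]. A weak magnetic field interpolates between them. Pandey and Mehta found the level correlations along this interpolation [2], and the two-point function was later recovered [3] from Efetov's supermatrix σ-model [4]. The same model gave Simons and Altshuler the correlations between spectra at different values of an external parameter [5].

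Taniguchi, Hashimoto, Simons and Altshuler joined these two lines in a single formula [6]. Their route passes through the Hubbard-Stratonovich and saddle-point reduction to the σ-model, a parametrization of $8\times8$ supermatrices with its Berezinian, and an integration whose details are not printed. We know of no other derivation. Jack polynomials treat the pure ensembles [7], periodic orbits give expansions [8], work on fidelity takes the formula as input [9], and a recent universality theorem in the bulk concerns level gaps [10].

In this Letter we prove the formula directly. For the Lorentzian ensemble [11] there are three steps: a total-derivative identity, an operator that adds the antisymmetric perturbation, and Wick's theorem. Anticommuting vectors appear only in Gaussian averages and polynomial identities. A fourth step shows that the Gaussian ensemble has the same limit, which in Ref. [6] rests on the universality of the σ-model.

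Several ingredients have antecedents. Zirnbauer showed that circular ensembles have exact σ-model representations [12]. Equation (10) is a form of the Verbaarschot-Weidenmüller-Zirnbauer integral [13], and our proof of it is related to Muirhead's equations [14] and to deformed Calogero-Sutherland operators [15]. The prefactor in Eq. (16) was suggested by the angular integration of Ref. [4]. None of these results is assumed.

Let $\Gamma$ be an $N\times N$ Gaussian unitary matrix with $\langle|\Gamma_{mn}|^2\rangle=1$, and put $H_s=(\Gamma+\Gamma^T)/2$ and $H_a=(\Gamma-\Gamma^T)/\sqrt2$. Let $H_0$ be an independent real symmetric matrix, with Gaussian density $\propto\exp(-N\,\mathrm{tr}H_0^2/4)$ or Lorentzian density $\propto\det(1+H_0^2)^{-(N+1)/2}$. Both have mean spacing $\Delta=\pi/N$ at the band center. In the rescaled variables of Ref. [6], the Hamiltonian is

$$h(x_o,x_u)=H_0/\Delta+x_oH_s+x_uH_a .\tag{1}$$

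Fix real $\bar x_o,\bar x,x_o,x_u,\varepsilon,\omega$ and a width $\eta>0$. Set $h_{1,2}=h(\bar x_o\pm x_o/2,\ \bar x\pm x_u/2)$, $z_1=\varepsilon+\omega+i\eta$, $z_2=\varepsilon-i\eta$, and

$$g_j=\mathrm{tr}(h_j-z_j)^{-1},\qquad \nu_j=|\mathrm{Im}\,g_j|/\pi,\qquad k=\lim_{N\to\infty}\langle\nu_1\nu_2\rangle-1 .\tag{2}$$

We shall prove that, for either choice of $H_0$, the limit exists and equals

$$k_{ou}=\mathrm{Re}\int_{-1}^1\!d\lambda\int_1^\infty\!d\lambda_1\int_1^\infty\!d\lambda_2\;e^{-F}\,W_+ .\tag{3}$$

Here, with $s=\lambda_1\lambda_2-\lambda$, $u=1-\lambda^2$, $\Sigma=\lambda_1^2+\lambda_2^2$, $D=\lambda_2^2-\lambda_1^2$, $R=\Sigma-u-2\lambda\lambda_1\lambda_2$ and $\alpha=\pi^2(\bar x^2-x_u^2/4)|u|$,

$$\begin{aligned}F={}&-i\pi(\omega+2i\eta)|s|+\pi^2\bar x^2|2\lambda_2^2-\lambda^2-1|\\&+\tfrac{\pi^2x_u^2}{4}|2\lambda_1^2-\lambda^2-1|+\tfrac{\pi^2x_o^2}{4}|2\lambda_1^2\lambda_2^2-\Sigma+u|,\end{aligned}\tag{4}$$

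$$W_\pm=\frac{s^2}{R}\Big\{\pm\frac{u\cosh\alpha+D\sinh\alpha}{R}+\pi^2\Big[(4\bar x^2\lambda_2^2-x_u^2\lambda_1^2)\sinh\alpha+\big(2\bar x^2e^{-\alpha}+\tfrac{x_u^2}{2}e^{\alpha}\big)u\Big]\Big\}.\tag{5}$$

The unbroadened correlator is a positive measure and $\eta$ is arbitrary. It therefore converges, as a distribution in the two energies, to the boundary value of Eq. (3) at $\eta=+0$. This is the main result of Ref. [6]. For self-dual $H_0$, with $\Delta$ counting both Kramers partners, the same proof gives

$$k_{su}=\mathrm{Re}\int_1^\infty\!d\lambda\int_{-1}^1\!d\lambda_1\int_0^1\!d\lambda_2\;e^{-F}\,W_- .\tag{6}$$

The changes needed for Eq. (6) are listed at the end.

The first step treats Lorentzian $H_0$ with arbitrary symmetric sources. The symmetric unitary matrix $S=(1-iH_0)(1+iH_0)^{-1}$ belongs to the circular orthogonal ensemble [11]: its law is invariant under $S\to W^TSW$ for unitary $W$. Taking $W$ to be a phase shows that a power series in $S$ averages to its constant term. For complex symmetric $V_j$ of norm less than 1, define

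$$C(V_1,V_2)=\big\langle\mathrm{tr}\ln(1-V_1S)\ \mathrm{tr}\ln(1-V_2S^{-1})\big\rangle .\tag{7}$$

Write $V_j=\sum_nV_j^nB_n$ in an orthonormal basis of real symmetric matrices, so that $\sum_nB_nMB_n=\frac12(\mathrm{tr}M+M^T)$. The gradient is $\partial_{V_j}=\sum_nB_n\,\partial/\partial V_j^n$. The two logarithms have gradients $-G_1$ and $-G_2$, where $G_1=(S^{-1}-V_1)^{-1}$ and $G_2=(S-V_2)^{-1}$ have mean zero. The resolvent identity $G_1(1-V_1V_2)G_2=1+G_1V_1+V_2G_2$ then gives

$$\mathcal LC\equiv\sum_{m,n}B_m(1-V_1V_2)B_n\frac{\partial^2C}{\partial V_1^m\,\partial V_2^n}=1 .\tag{8}$$

This equation determines $C$ among holomorphic functions that vanish at the origin and are invariant under $(V_1,V_2)\to(WV_1W^T,W^{-T}V_2W^{-1})$. Indeed, let $q$ be the lowest homogeneous part of the difference of two solutions. Every entry of $\partial_{V_1}\partial_{V_2}$ annihilates $q$. The invariance extends analytically to all invertible $W$, which bring a generic pair to the form (identity, diagonal). So $q$ is a polynomial without constant term in the traces $\mathrm{tr}(V_1V_2)^n$, and hence $\bar q(\partial_{V_1},\partial_{V_2})q=0$. The left side is a positive combination of the squared moduli of the coefficients of $q$. Thus $q=0$.

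It suffices, then, to exhibit a solution. Put $X=V_2V_1$, $(e_1,e_2,e_3)=(1,1,-2)$ and

$$Y=\prod_a\det\Big(\frac{1-t_aX}{1-t_a}\Big)^{-e_a/2},\qquad J=\prod_{a<b}|t_a-t_b|^{e_ae_b}\prod_a|t_a|^{-e_a/2}.\tag{9}$$

We claim that

$$C=\frac12\int_0^1\!dt_1\int_0^1\!dt_2\int_{-\infty}^0\!dt_3\;J\,\big(Y-Y|_{X=0}\big).\tag{10}$$

With $t_{1,2}=-t_3m_{1,2}$, the measure is $j(m)\,d^2m\,dt_3/|t_3|$, where $j=|m_1-m_2|\prod_am_a^{-1/2}(1+m_a)^{-2}$. On the positive quadrant, $j$ has mass 4 (put $m_a=\tan^2\theta_a$) and finite moments of order $1/4$. Also $J\le|t_3|^{-3}(t_1t_2)^{-1/2}$. So $J$ integrates every bounded function that is $O(|t|^{1/4})$ at the origin, and the integral converges locally uniformly in $V_j$.

By analyticity we may take $V_j$ positive definite. Let $\rho_a=t_a(1-t_aX)^{-1}$, $v_a=(1-t_a)\rho_a$ and $\partial_a=\partial/\partial t_a$. The differential of $(1-tV_1V_2)^{-1}V_1$ in $V_1$ is $(1-tV_1V_2)^{-1}dV_1(1-tX)^{-1}$. With the rule for $\sum_nB_nMB_n$, this yields

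$$\mathcal LY=-\frac12\sum_av_a\partial_aY+\frac14\Pi Y,\qquad \Pi=(1-X)\Big[X\Big(\sum_ae_a\rho_a\Big)^2+\sum_ae_a\rho_a(1+X\rho_a)\Big].\tag{11}$$

The divided differences $v_{ab}=(v_a-v_b)/(t_a-t_b)$, with $v_{aa}=\partial_av_a$, equal $1-(1-X)(\rho_a+\rho_b+X\rho_a\rho_b)$. Moreover $v_a/t_a=1-(1-X)\rho_a$. Since $e_a^2+e_a=2$ and $\sum_ae_a=0$,

$$\frac1J\sum_a\partial_a(v_aJ)=\frac12\sum_{a,b}e_ae_bv_{ab}+\frac12\sum_ae_a\Big(v_{aa}-\frac{v_a}{t_a}\Big)=-\frac12\Pi .\tag{12}$$

Hence $J\mathcal LY=-\frac12\sum_a\partial_a(v_aJY)$ is a total derivative. Integrate it over $|t_3|>\epsilon$. The only boundary term is at $|t_3|=\epsilon$, and it tends to $\frac12\int j=2$ as $\epsilon\to0$. This proves Eq. (10).

To return to the Hamiltonian, put $V_j=(1-U_j)(1+U_j)^{-1}$, where $U_j$ has positive definite Hermitian part. Then $(1+V_1)(U_1+iH_0)(1+S)=2(1-V_1S)$. The derivative of the first logarithm in Eq. (7) under a scalar shift of $U_1$ is therefore $\mathrm{tr}(U_1+iH_0)^{-1}-\mathrm{tr}(1+U_1)^{-1}$. This is a power series in $S$ without constant term, even when $U_1$ is not symmetric.

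Next set $t_a=\tanh^2(\vartheta_a/2)$ with $\vartheta_3$ imaginary, $\lambda=\cosh\vartheta_3$ and $\lambda_{1,2}=\cosh\frac12(\vartheta_1\pm\vartheta_2)$. Then $\frac12J\,d^3t$ becomes $2uR^{-2}d^3\lambda$ on the domain of Eq. (3). Since

$$(1+U_1)(1-t_aV_1V_2)(1+U_2)=(1-t_a)\big[1+(U_1+U_2)\cosh\vartheta_a+U_1U_2\big],$$

we have

$$Y=\prod_a\det\big[1+Q(\vartheta_a)\,\mathrm{diag}(U_1,U_2)\big]^{-e_a/2},\qquad Q(\vartheta)=\begin{pmatrix}\cosh\vartheta&\sinh\vartheta\\ \sinh\vartheta&\cosh\vartheta\end{pmatrix}.\tag{13}$$

This is a Gaussian average. For $j=1,2$, take complex vectors $\phi_j,\bar\phi_j=(\varphi_j\pm i\varphi_j')/\sqrt2$ and anticommuting vectors $\psi_j,\bar\psi_j$. Let $\mathcal E$ be the centered Gaussian average whose only contractions are the scalar matrices

$$\mathcal E\,\varphi_j\varphi_l^T=Q_{jl}(\vartheta_1),\qquad \mathcal E\,\varphi_j'\varphi_l'^T=Q_{jl}(\vartheta_2),\qquad \mathcal E\,\bar\psi_j\psi_l^T=Q_{jl}(\vartheta_3).\tag{14}$$

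Define the symmetric matrix $K_j$ by $\frac12\mathrm{tr}MK_j=\phi_j^TM\bar\phi_j+\psi_j^TM\bar\psi_j$ for all symmetric $M$. Then $Y=\mathcal E\prod_je^{-\frac12\mathrm{tr}U_jK_j}$. Differentiating Eq. (10) gives the connected average

$$\big\langle\mathrm{tr}(U_1+iH_0)^{-1}\,\mathrm{tr}(U_2-iH_0)^{-1}\big\rangle_c=2\int d^3\lambda\,\frac u{R^2}\;\mathcal E\prod_j\tfrac12\mathrm{tr}K_j\;e^{-\frac12\mathrm{tr}U_jK_j}.\tag{15}$$

The second step breaks time reversal. Drop the index $j$, let $A$ be antisymmetric, and work order by order in $A$. Put $\sigma=\phi^TA\bar\phi$, $\tau=\psi^TA\bar\psi$, $\xi=\phi^TA\psi$, $\bar\xi=\bar\psi^TA\bar\phi$, and

$$p=(1-\sigma+\tau-2\xi\bar\xi)\,e^{\sigma+\tau}.\tag{16}$$

The matrix $K$ is unchanged by SU(2) rotations of the pair $(\psi,\bar\psi)$ and by the swap $\phi\leftrightarrow\bar\phi$. Let $\Psi$ be the average of $p$ over both. The key fact is that $\Psi$ *depends on the vectors only through* $K$: it is a power series $\Psi(KA)$ in the traces $\mathrm{tr}(KA)^{2n}$.

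To see this, note that $K$ is annihilated by the odd derivations $\delta:\phi\mapsto\psi,\ \bar\psi\mapsto\bar\phi$ and $\delta':\phi\mapsto\bar\psi,\ \psi\mapsto-\bar\phi$, where unlisted vectors go to zero. They form a spinor under the SU(2) generators $L_+:\bar\psi\mapsto\psi$ and $L_-:\psi\mapsto\bar\psi$. With $\tau_+=\psi^TA\psi$ and $\tau_-=\bar\psi^TA\bar\psi$, we find

$$\delta'p=2\bar\xi\,e^{\sigma+\tau},\qquad \delta p=-2(\psi^TA\bar\phi+\tau_+\bar\xi)\,e^{\sigma+\tau}=-L_+\delta'p .\tag{17}$$

Only the parts $p_0,p_1$ of $p$ with spin 0 and 1 can contribute to the spin-$\frac12$ part of $(\delta+L_+\delta')p=0$. Their images are $2\delta p_0$ and $L_-\delta L_+p_1$, and the latter has spin $\frac32$. So $\delta p_0=0$. The swap acts on $p_0$ as $A\to-A$, whence $\delta\Psi=0$.

A polynomial with these invariances is determined by its restriction to $\psi,\bar\psi\in\mathcal W$, where $\mathcal W=\{v:\phi^TAv=\bar\phi^TAv=0\}$. Indeed, its part of lowest degree in $\psi,\bar\psi$ is annihilated by $\bar\phi^T\partial/\partial\bar\psi$. By symmetry, that part is invariant under all translations of $\psi,\bar\psi$ along $\phi,\bar\phi$, and these span a complement of $\mathcal W$ when $\sigma\ne0$.

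On $\mathcal W$ we have $\xi=\bar\xi=0$. Under rotations, $\tau$ averages like a variable uniform on $[-\kappa,\kappa]$, where $\kappa^2=\tau^2-\tau_+\tau_-$. So the restrictions are

$$\Psi=\cosh\sigma\cosh\kappa-\frac\sigma\kappa\sinh\sigma\sinh\kappa,\qquad \mathrm{tr}(KA)^{2n}=2(\sigma^{2n}-\kappa^{2n}).\tag{18}$$

Each order of $\Psi-1$ is divisible by $\sigma^2-\kappa^2$. The Taylor coefficients in $y$ of $[(1-y\kappa^2)/(1-y\sigma^2)]^{\pm1}$ are polynomials in the traces. They equal $(\sigma^2-\kappa^2)\sigma^{2m}$ and $(\kappa^2-\sigma^2)\kappa^{2n}$, so together with their products they span all multiples of $\sigma^2-\kappa^2$ in $\mathbb C[\sigma^2,\kappa^2]$ (a simple case of Ref. [16]). This proves the key fact.

We may now replace $K$ by a derivative. For symmetric $M$ with positive definite real part,

$$\Psi(-2\partial_MA)\;\mathrm{tr}M^{-1}=\mathrm{tr}(M-A)^{-1}.\tag{19}$$

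In fact, $\mathrm{tr}M^{-1}$ is the flat integral of $\phi^T\bar\phi\,e^{-\frac12\mathrm{tr}MK}$, and the operator inserts $\Psi$ into it. The integrand is invariant under rotations and the swap, so we may insert $p$ instead. With $G=(M-A)^{-1}$, Wick's theorem gives

$$\mathrm{tr}G\,\big[1-2\,\mathrm{tr}GA+2\,\mathrm{tr}GAG^TA\big]-\mathrm{tr}G^2A+2\,\mathrm{tr}G^2AG^TA .\tag{20}$$

This equals $\mathrm{tr}G$, because $2GAG^T=G-G^T$ and $\mathrm{tr}GG^TA=0$.

Applying Eq. (19) to both factors of Eq. (15), we obtain a formula that is exact at every $N$:

$$\begin{aligned}&\big\langle\mathrm{tr}(U_1-A_1+iH_0)^{-1}\,\mathrm{tr}(U_2-A_2-iH_0)^{-1}\big\rangle_c\\&\qquad=2\int d^3\lambda\,\frac u{R^2}\;\mathcal E\prod_j\tfrac12\mathrm{tr}K_j\;\Psi(K_jA_j)\,e^{-\frac12\mathrm{tr}U_jK_j}.\end{aligned}\tag{21}$$

So far this is an identity of Taylor series in $A_j$. It holds on the whole convex domain where the $U_j-A_j$ have positive definite Hermitian parts. There the function under $\mathcal E$ has Gaussian decay in $\phi_j$. The vectors in Eq. (14) are $Q(\vartheta_a/2)$ applied to those at $\vartheta=0$, so a derivative in $\vartheta_a$ acts as a fixed linear vector field. The $\mathcal E$-average is thus bounded and Lipschitz in $\vartheta$. It vanishes at $\vartheta=0$, where $Y\equiv1$. The integral therefore converges locally uniformly, and both sides are holomorphic.

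The third step is the large-$N$ limit. With the upper sign for $j=1$, choose

$$U_j=\pm\frac{i\pi}N\big[(\bar x_o\pm\tfrac{x_o}2)H_s-z_j\big],\qquad A_j=a_jA,\qquad A=-\frac{iH_a}N,\qquad a_j=\pm\pi\big(\bar x\pm\tfrac{x_u}2\big).$$

Then $\pi^2/N^2$ times Eq. (21) is the covariance of $g_1$ and $g_2$ at fixed $H_s,H_a$. By the first step, the conditional means $\pm(i\pi/N)\,\mathrm{tr}(1+U_j-A_j)^{-1}$ are bounded and tend to $\pm i\pi$ in probability, while $g_1$ and $\bar g_2$ are conditionally uncorrelated. So $k$ is the limit of the real part of Eq. (21), averaged over $H_s,H_a$ and divided by $2N^2$.

At fixed rotations and swaps, the Gaussian average over $H_s,H_a$ leaves under $\mathcal E$ an $N$-independent function of the overlaps $b^Tc/N$ of the eight vectors. We may replace each overlap by its mean, for the following reason.

The mixed overlaps, such as $\phi_j^T\psi_l/N$, are nilpotent. So the function is a finite sum of terms $f_1f_2\zeta_1\cdots\zeta_n$. Here the $\zeta$'s are mixed overlaps, and $f_2$ is an entire function of the overlaps of anticommuting vectors. The factor $f_1$ depends on the commuting vectors only. It is a polynomial times $e^{-\pi\eta\ell}$ times the average of a phase, where $\ell=(|\phi_1|^2+|\phi_2|^2)/N$.

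Expand a monomial of $f_2$, times $\zeta_1\cdots\zeta_n$, in vector components. Different components are independent. Their anticommuting moments have modulus at most 1, and the odd ones vanish. The anticommuting average is therefore at most $c_n(\ell/N)^{n/2}$, and for $n=0$ it tends to the product of the means. The ordinary law of large numbers applies to $f_1$. The same bounds hold for the $\vartheta$-derivatives, so the $\mathcal E$-average is $O(\min(1,|\vartheta|))$ uniformly in $N$. Dominated convergence now applies to the $\lambda$-integral.

By Eq. (14), $\mathrm{tr}K_j/2N\to s$ and $\mathrm{tr}K_jK_l/2N^2\to2\lambda_1^2\lambda_2^2-\Sigma+u$ for all $j,l$. Since $\langle e^{i\,\mathrm{tr}H_sK}\rangle=e^{-\mathrm{tr}K^2/2}$, this gives the factor $s^2$ and the first and last terms of $F$. A swap only interchanges $\lambda_1$ and $\lambda_2$, so it can be omitted under the integral. The rotations enter through their relative rotation, whose diagonal entry has squared modulus $(1+r)/2$, with $r$ uniform on $[-1,1]$.

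Form $\sigma_j,\tau_j,\xi_j,\bar\xi_j$ with $A$. From $\langle A_{ab}A_{cd}\rangle=(\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc})/N^2$ and Eq. (14), the three families $\sigma$, $\tau$ and $(\xi,\bar\xi)$ become independent, with

$$\begin{gathered}\langle\sigma_j^2\rangle=1-\Sigma,\qquad\langle\sigma_1\sigma_2\rangle=D,\qquad\langle\tau_j^2\rangle=\lambda^2,\qquad\langle\tau_1\tau_2\rangle=-ru,\\ \langle\xi_j\bar\xi_j\rangle=\lambda\lambda_1\lambda_2,\qquad\langle(\xi_1\bar\xi_1)(\xi_2\bar\xi_2)\rangle_c=\tfrac u2(2\lambda_1^2\lambda_2^2-\Sigma-rD).\end{gathered}\tag{22}$$

Let $\beta=(a_1^2+a_2^2)/2$ and $\gamma=-a_1a_2$, so that $\beta,\gamma=\pi^2(\bar x^2\pm x_u^2/4)$ and $\alpha=\gamma u$. The exponentials in the two factors $p$ average to $e^{-\beta(\Sigma-u)-\gamma D}\,e^{\alpha r}$, which supplies the two middle terms of $F$. Under this exponential weight, the $j$th prefactor has mean $1+a_j^2R+\gamma D+\alpha r$. The two prefactors have covariance $\alpha r-\gamma D+2\alpha\gamma(2\lambda_1^2\lambda_2^2-\Sigma-rD)$. The mean of their product is thus

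$$P=1+3\alpha r+\alpha^2r^2+2\beta R(1+\alpha r+\gamma D)+\gamma D+\gamma^2\big[D^2+R^2+2u(2\lambda_1^2\lambda_2^2-\Sigma)\big].\tag{23}$$

Multiplied by $e^{\alpha r}$, the polynomials $1$, $1+\alpha r$ and $2\alpha r+\alpha^2r^2$ have $r$-averages $\sinh\alpha/\alpha$, $\cosh\alpha$ and $\alpha\sinh\alpha$. Using $u^2+D^2+R^2+2u(2\lambda_1^2\lambda_2^2-\Sigma)=2R(\Sigma-u)$, we get

$$\frac u2\int_{-1}^1\!dr\,Pe^{\alpha r}=(1+2\beta R)(u\cosh\alpha+D\sinh\alpha)+2\gamma R(\Sigma-u)\sinh\alpha=\frac{R^2}{s^2}W_+ .\tag{24}$$

This proves Eq. (3) for the Lorentzian ensemble.

The fourth step passes to Gaussian $H_0$. We use two known facts about the unperturbed levels $\varepsilon_n$, measured in units of $\Delta$. Both hold for orthogonal and for symplectic symmetry.

(i) The Lorentzian level process at the band center and the Gaussian one at any bulk energy converge in law to the same translation-invariant process [1,11,17].

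(ii) The number of levels in an interval of length $L$ differs from the integral of the semicircular or Lorentzian density by a quantity of mean square $O(\ln(2+L))$, uniformly in $N$ [18].

We must show that distant levels do not matter. Diagonalize $H_0$, which preserves the law of $H_s,H_a$. Take $f$ smooth and of compact support, and consider $\Phi=\langle f(g_1,g_2)\rangle_{H_s,H_a}$. It is a symmetric function of the variables $\theta_n=1/\varepsilon_n$, and setting $\theta_n=0$ deletes the $n$th row and column.

The first and second derivatives of $\Phi$ are bounded uniformly in $N$ and $\theta$. To see this, single out two indices. Let $\Theta$ be the diagonal matrix of their $\theta$'s, and $G'$ the resolvent with these indices deleted, with trace $g'$. Let $b$ and $w$ be the corresponding $2\times2$ and $(N-2)\times2$ blocks of the perturbation. Schur's formula reads

$$g=g'+\mathrm{tr}\big[\Theta(1+\Xi\Theta)^{-1}(1+w^\dagger G'^2w)\big],\qquad\Xi=b-z-w^\dagger G'w .\tag{25}$$

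Since $\mathrm{Im}\,\Xi$ is definite and at least $\eta$ in modulus, both $(1+\Xi\Theta)^{-1}$ and $(1+\Theta\Xi)^{-1}$ have norm at most $\|\Xi\|/\eta$. So the $\Theta$-derivatives of $g$ are bounded by polynomials in $\|\Xi\|$ and $\|w^\dagger G'^2w\|$. Given $G'$, the moments of these Gaussian forms are controlled by $|g'|$ and $\mathrm{tr}G'G'^\dagger=|\mathrm{Im}\,g'|/\eta$. Interlacing gives $|g-g'|\le2\pi/\eta$, so $g'$ is bounded on the support of $f$. The bound on the derivatives follows.

Adjoin an index $0$ with $\theta_0=0$. By symmetry, $\partial_n\Phi=\partial_0\Phi+O(\theta_n)$. Scaling to zero all $\theta_n$ with $|\varepsilon_n|>L$ therefore changes $\Phi$ by at most a constant times

$$\Big|\sum_{|\varepsilon_n|>L}\varepsilon_n^{-1}\Big|+\sum_{|\varepsilon_n|>L}\varepsilon_n^{-2}.\tag{26}$$

Both densities are even and bounded, so (ii) and integration by parts bound the mean of (26) by $O(L^{-1}\ln L)$. The truncated $\Phi$ is a bounded continuous function of the levels in $[-L,L]$. By (i), the values of $\langle f(g_1,g_2)\rangle$ in the two ensembles differ by $o(1)$. The third step bounds $\langle|g_j|^2\rangle$ in the Lorentzian case, so both families of laws are tight.

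To replace $f$ by $\nu_1\nu_2$, it remains to bound $\langle\nu_j^3\rangle$ in both ensembles. We adapt an argument of Ref. [19], taking $\mathrm{Im}\,z=\eta$. In the original basis, delete one row and column of $h$, call the column $w$, and put $T=\mathrm{Im}\,G'$. Then $0\le T\le1/\eta$ and $|G_{nn}|\le1/w^\dagger Tw$.

Given its minor $H_0'$, the column of $H_0$ is $(\Lambda/\chi)^{1/2}$ times a standard Gaussian vector. In the Gaussian case $\Lambda=1$ and $\chi=N$. In the Lorentzian case, integrating out the diagonal entry gives $\Lambda=1+H_0'^2$ and an independent chi-square variable $\chi$ with $N+1$ degrees of freedom. We have $\Lambda\ge1$, and a shift of the mean only lowers the Laplace transform of a positive Gaussian form. By concavity of the logarithm, $Z=\chi\,w^\dagger Tw/N^2$ thus obeys the conditional bound

$$\langle e^{-tZ}\rangle\le(1+2t/\pi^2\eta)^{-\eta\,\mathrm{tr}T/2}.\tag{27}$$

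This bounds $\langle Z^{-3}\rangle$ whenever $\eta\,\mathrm{tr}T\ge8$, which by interlacing holds if $\eta\,\mathrm{Im}\,g\ge12$. Since $\mathrm{Im}\,g$ is at most the mean of $\chi/NZ$ over the $N$ columns, its third moment is bounded. The proof of Eq. (3) is complete.

The argument also covers a Gaussian $H_0$ at any energy $|E|<2$, with $\Delta$ the local spacing. The first sum in (26) then concentrates at $c=-\pi E/\sqrt{4-E^2}$. By Eq. (25), the conditional mean of $\partial_0g$ is $1+y\,\partial_zg$, where $y=x_o^2/2+x_u^2$ for the Hamiltonian (1). The extra term $c\,\partial_0\Phi$ is therefore cancelled by shifting $g$ by the real number $c$, and $z$ by $cy$, during the scaling. Equation (3) holds once the drift $-cy$ is subtracted from each spectrum.

For the symplectic case, let $N$ be even and $\mathsf J$ the standard symplectic matrix. Replace transposes throughout by the duals $M^R=\mathsf J^{-1}M^T\mathsf J$ and $b^R=b^T\mathsf J$. The Gaussian density is unchanged, and the Lorentzian exponent becomes $-(N-1)/2$. The four steps change as follows.

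1. Now $\sum_nB_nMB_n=\frac12(\mathrm{tr}M-M^R)$, and we replace $Y$ by $1/Y$. Equations (11) and (12) are unchanged. We integrate over $t_1,t_2<0<t_3<1$, which gives the same boundary term. The angles $\vartheta_{1,2}$ are imaginary, $\vartheta_3$ is real, and the measure is $-2uR^{-2}d^3\lambda$ on the domain of Eq. (6).

2. The vectors $\phi,\bar\phi$ anticommute, while $\psi,\bar\psi$ commute and satisfy $\psi^R=\bar\psi^\dagger$. We take $\delta\bar\psi=-\bar\phi$ and $\delta'\psi=\bar\phi$, and restrict $\phi,\bar\phi$ to the $A$-orthogonal complement of $\psi,\bar\psi$. Equations (14), (16) and (17) stand. The traces in Eqs. (18) and (20) change sign, as does the integral representing $\mathrm{tr}M^{-1}$, so Eq. (19) stands too.

3. The components are independent in Kramers pairs. The limits of $\mathrm{tr}K_j/N$ and $\mathrm{tr}K_jK_l/N^2$ change sign. Since $\langle(\mathsf JA)_{ab}(\mathsf JA)_{cd}\rangle=(\mathsf J_{ac}\mathsf J_{bd}+\mathsf J_{ad}\mathsf J_{bc})/N^2$, so do the first five averages in Eq. (22), but not the last. Thus $\beta,\gamma\to-\beta,-\gamma$. With the sign of the measure, Eq. (24) gives $W_-$.

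4. Rows are deleted in Kramers pairs, and $\chi$ is $2N$ or chi-square with $2N-2$ degrees of freedom. Now $Z$ is a $2\times2$ matrix, and $(\mathrm{tr}Z^{-1})^3\le\mathrm{const}\cdot\mathrm{tr}Z\int de\,(e^\dagger Ze)^{-4}$, the integral being over unit vectors. If $\eta\,\mathrm{tr}T\ge18$, decrease $T$ until $\Lambda^{1/2}T\Lambda^{1/2}$ has norm at most $1/\eta$ and trace $18/\eta$. Then $\mathrm{tr}Z$ has bounded moments, and the argument for Eq. (27) bounds $\langle(e^\dagger Ze)^{-8}\rangle$. The Cauchy-Schwarz inequality gives the third moment.

This proves Eq. (6) as printed in Ref. [6], including the relative sign questioned in Ref. [9]. The sign can also be checked directly. A weak perturbation $x_uH_a$ splits a Kramers pair by $\pm x_u|\mathbf n|$, where $\mathbf n$ is a standard Gaussian vector in three dimensions, and $\langle\cos(tx_u|\mathbf n|)\rangle=(1-t^2x_u^2)e^{-t^2x_u^2/2}$. At $\bar x=x_u/2$ and large $t=\pi\lambda$, this matches the factor $1-\pi^2x_u^2R$ in $W_-$.

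In conclusion, both crossover formulas of Ref. [6] hold for Gaussian perturbations of a Gaussian or Lorentzian random matrix at the band center. The resolvent identity fixes the measure, Eq. (19) reduces the crossover to the pure ensemble, and the only angular integration left is the elementary one in Eq. (24).

**References**

[1] M. L. Mehta, *Random Matrices*, 2nd ed. (Academic, San Diego, 1991).

[2] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983); M. L. Mehta and A. Pandey, J. Phys. A **16**, 2655 (1983).

[3] A. Altland, S. Iida, and K. B. Efetov, J. Phys. A **26**, 3545 (1993).

[4] K. B. Efetov, Adv. Phys. **32**, 53 (1983).

[5] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993).

[6] N. Taniguchi, A. Hashimoto, B. D. Simons, and B. L. Altshuler, Europhys. Lett. **27**, 335 (1994); cond-mat/9404026, Eqs. (8)–(11).

[7] Z. N. C. Ha, Phys. Rev. Lett. **73**, 1574 (1994); F. Lesage, V. Pasquier, and D. Serban, Nucl. Phys. B **435**, 585 (1995).

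[8] T. Nagao *et al.*, nlin/0607070; K. Saito, T. Nagao, S. Müller, and P. Braun, arXiv:0906.2033.

[9] H. Kohler, T. Nagao, and H.-J. Stöckmann, arXiv:1104.1660, Appendix B.

[10] B. Eisley and A. Zhang, arXiv:2612.06497.

[11] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, Providence, 1963); P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995), Sec. III and Eq. (A5).

[12] M. R. Zirnbauer, J. Phys. A **29**, 7113 (1996).

[13] J. J. M. Verbaarschot, H. A. Weidenmüller, and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985). For general symmetric perturbations, see F. M. Marchetti, I. E. Smolyarenko, and B. D. Simons, cond-mat/0304691.

[14] R. J. Muirhead, Ann. Math. Statist. **41**, 991 (1970).

[15] A. N. Sergeev and A. P. Veselov, Adv. Math. **192**, 341 (2005); P. Desrosiers and D.-Z. Liu, arXiv:1109.4659; P. Bourgade and J. Huang, arXiv:2607.07617.

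[16] J. R. Stembridge, J. Algebra **95**, 439 (1985).

[17] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009); F. Nakano, J. Stat. Phys. **156**, 66 (2014).

[18] J. Najnudel and B. Virág, arXiv:1904.00858, Theorems 1 and 7.

[19] L. Erdős, B. Schlein, and H.-T. Yau, Int. Math. Res. Not. **2010**, 436 (2010).
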